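\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Qro}{\mathsf{Q}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ccg}{\mathcal{C}_\gamma}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfl}{\mathbf{l}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Second-Order Optimality in Multisensor Sequential Change Detection, Uniformly in the Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of detecting a change in an unknown part of a sensor network is considered. Fellouris and Sokolov showed that, in a fixed network, mixture-based CUSUM rules attain the optimal worst-case delay up to an additive constant. Their constant grows with the network. We obtain one that does not. For $K$ independent sites of the same kind, each of which may contain correlated sensors, we determine the minimax delay up to a constant that depends neither on $K$, nor on the number of affected sites, nor on the mean time to false alarm $\gamma$. No moment condition is needed, and $K$ may be as large as $\exp(\gamma^{1/30})$. A mixture-based CUSUM rule attains this delay when the number of affected sites is known or bounded. The case $K=1$ contains the theorem of Fellouris and Sokolov. We then let the number of affected sensors be completely unknown. For log-likelihood ratios with a log-concave density, we show that the unavoidable loss is of order $\log(2+\log K/\log^2\gamma)$, up to an additive constant. Thus one rule is second-order optimal for all sizes of the affected subset if and only if $\log K=O(\log^2\gamma)$. Finally, for Gaussian sensors we give closed forms with bounded error that refine the first-order results of Chan.
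\end{abstract}

\section{Introduction}

Consider a network in which $K$ sensors report to a fusion center. At an unknown time the distribution of the data changes in $m$ of them. The center does not know which ones. It must raise an alarm quickly, while keeping the mean time to a false alarm above a level $\gamma$.

If the affected subset is known, Page's CUSUM rule \cite{page} minimizes Lorden's worst-case delay \cite{lorden}, as proved by Moustakides \cite{moust}. For an unknown subset, Mei \cite{mei} proved that the sum of the local CUSUM statistics gives a first-order optimal rule, and Xie and Siegmund \cite{xie} proposed rules based on a mixture likelihood ratio. Fellouris and Sokolov \cite[Theorem 1]{fs} proved \emph{second-order} optimality: the delays of the GLR-CUSUM and of two mixture-based CUSUM rules exceed that of the oracle CUSUM rule by a term that stays bounded as $\gamma\to\infty$.

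In these optimality results the network is fixed. With equal weights on all subsets and one affected sensor, the bound of \cite{fs} on the additional delay is of order $K$, so it exceeds the leading term when $K\gg\log\gamma$. Large networks have their own theory. Chan \cite{chan} considered a Gaussian mean shift with $m\approx K^{1-\beta}$ and $\log\gamma\approx K^{\zeta}$. He identified three domains, and found the optimal delay up to a factor $1+o(1)$ in the domain where it grows like $\log K$. Huang \cite{huang} studied another rule in the same scaling. Gong, Kipnis and Xie \cite{gong} analyzed higher criticism for Gaussian shifts of order $\sqrt{\log K}$, for which the delay itself is bounded. Both lines of work are reviewed in \cite{survey}. To our knowledge, neither gives the optimal delay up to a constant that is uniform in $K$, $m$ and $\gamma$.

Our main goal is to do this. The answer is simplest for independent, identical sensors. Let $\Lambda^1_t,\dots,\Lambda^m_t$ be the likelihood ratios of the affected sensors after $t$ post-change observations. We prove that the minimax delay over subsets of size $m$ is
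\begin{equation}\label{eq:intro}
\Exp\Big[\inf\Big\{t\ge0:\ \sum_{k=1}^m\log\Big(1+\frac mK\Lambda^k_t\Big)\ge\log\gamma\Big\}\Big]+O(1).
\end{equation}
This holds for all $1\le m\le K\le\exp(\gamma^{1/30})$, and the error is bounded in terms of the Hellinger distance between the pre- and post-change laws alone. A mixture-based CUSUM rule with threshold $\log\gamma$ attains \eqref{eq:intro}. We work in a more general model, which contains that of \cite{fs}. As a by-product, the theorem of \cite{fs} holds without its second moment assumption.

Our second goal is to decide whether one rule can attain \eqref{eq:intro} for all $m$ at once. In a fixed network this is always possible. In a growing network, under a log-concavity assumption, it is possible exactly when $\log K=O(\log^2\gamma)$, and we find the order of the smallest loss beyond this point. In particular, second-order optimality for all $m$ holds whenever $K$ is polynomial in $\gamma$.

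Several of our tools come from earlier work. The product mixture is that of \cite{xie,fs}, and false alarms are controlled by Lorden's construction, as in \cite{fs}. Combining tests over a dyadic grid, at an iterated-logarithm cost, is familiar from adaptive testing \cite{spok}. Our lower bound begins by averaging over the change-point, as in the optimality theory of the Shiryaev--Roberts rule \cite{pt}. For a fixed finite set of alternatives, renewal theory gives very precise expansions; see \cite{ft} for one-sided tests. These expansions are not uniform in the number of alternatives. The new step here is to replace them by two estimates in which the dimension does not appear, Lemmas \ref{lem:growth} and \ref{lem:key}.

Section \ref{sec:general} contains the general model and the main theorem. Section \ref{sec:special} treats an unknown number of affected sensors, and Section \ref{sec:gauss} the Gaussian case. Section \ref{sec:concl} concludes, and the proofs are in the Appendix. We write $x^+=\max\{x,0\}$, and $\bar\Phi$ for the standard normal tail function. The letters $C,c$ denote positive constants that may change from line to line, and $x\asymp y$ means $c\le x/y\le C$.

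\section{A general detection problem for large networks}\label{sec:general}

\subsection{Problem formulation}

There are $K$ \emph{sites}, and $X^k_t$ is the observation at site $k$ at time $t\ge1$. Observations are independent over sites and over time. Each takes values in an arbitrary measurable space, so a site may consist of several correlated sensors. Before the change, every site has density $h$. There are $r$ possible post-change densities $g_1,\dots,g_r$. Their laws are absolutely continuous with respect to that of $h$, and different from it. Hence
\[
\kappa:=\min\Big\{1,\ \min_{j}\Big(-\log\int\sqrt{g_jh}\Big)\Big\}>0 .
\]
We make no other assumption on the densities in this section.

A \emph{configuration} is a non-empty set $\cA$ of sites, together with a label $j(k)\in\{1,\dots,r\}$ for each $k\in\cA$. Under $\Pro^\cA_\nu$, the observation $X^k_t$ has density $g_{j(k)}$ if $k\in\cA$ and $t>\nu$, and density $h$ otherwise. Under $\Pro_\infty$ there is no change. The \emph{profile} of $\cA$ is $\bfm=(m_1,\dots,m_r)$, where $m_j$ counts the sites with label $j$. We set $m=\sum_jm_j$.

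Two cases are of particular interest. If $r=1$, we have $K$ identical sensors, of which $m$ are affected. If $K=1$, we have the general model of \cite{fs}: the single site is their whole network, and $g_1,\dots,g_r$ are the joint post-change densities that correspond to the subsets in their class.

Let $\cF_t$ be generated by the observations up to time $t$, and let $\ccg$ be the class of stopping times with $\Exp_\infty[T]\ge\gamma$. Throughout, $\gamma\ge e$ and $b:=\log\gamma$. Lorden's criterion, its maximum over a profile, and the minimax delay are
\begin{gather*}
\cJ_\cA[T]:=\sup_{\nu\ge0}\operatorname*{ess\,sup}\Exp^\cA_\nu[(T-\nu)^+\mid\cF_\nu],\\
\cJ_\bfm[T]:=\max_{\cA\text{ with profile }\bfm}\cJ_\cA[T],\qquad
\cJ^*_\bfm:=\inf_{T\in\ccg}\cJ_\bfm[T].
\end{gather*}

\begin{definition}
Suppose that for each pair $(K,\gamma)$ in some range we are given a set of profiles $\mathcal M$ and a rule $T\in\ccg$. These rules are \emph{uniformly second-order optimal} with respect to $\mathcal M$ if $\max_{\bfm\in\mathcal M}(\cJ_\bfm[T]-\cJ^*_\bfm)$ is bounded over the range.
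\end{definition}

\noindent\textit{Remark:} When $K=1$, a profile determines its configuration. Then $\cJ^*_\bfm$ is the oracle delay, and the definition is that of \cite{fs}. When $K$ grows, no rule can stay within a constant of an oracle that knows the affected sites (see Section \ref{sec:gauss}). This is why the benchmark is the best rule that knows the profile.

\subsection{The benchmark}

For $s\le t$, let $\Lambda^{k,j}_{s:t}:=\prod_{s<u\le t}(g_j/h)(X^k_u)$. For $k\in\cA$ we write
\[
Z^k_{s:t}:=\log\Lambda^{k,j(k)}_{s:t},\qquad Z^k_t:=Z^k_{0:t}.
\]
For any configuration $\cA$ with profile $\bfm$, define
\begin{equation}\label{eq:D}
D_\bfm(b):=\Exp^\cA_0\Big[\inf\Big\{t\ge0:\ \sum_{k\in\cA}\log\Big(1+\frac{m_{j(k)}}{K}\,e^{Z^k_t}\Big)\ge b\Big\}\Big].
\end{equation}
The unaffected sites enter only through the factors $m_j/K$. An affected site contributes little to the sum until its log-likelihood ratio reaches $\log(K/m_j)$. After that it contributes roughly its excess over this level.

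\subsection{Mixture-based CUSUM rules}

For $\bfl\in\{0,1,\dots,1+\lfloor\log_2K\rfloor\}^r$, set $\epsilon_j=0$ if $l_j=0$ and $\epsilon_j=2^{l_j-1}/(8rK)$ otherwise. Let
\[
\hat\Lambda^\bfl_{s:t}:=\prod_{k=1}^K\frac{1+\sum_j\epsilon_j\Lambda^{k,j}_{s:t}}{1+\sum_j\epsilon_j}.
\]
Given a probability vector $q=(q_\bfl)$, we consider the rule
\[
\bar S_b(q):=\inf\Big\{t\ge1:\ \max_{0\le s<t}\sum_\bfl q_\bfl\,\hat\Lambda^\bfl_{s:t}\ge e^b\Big\}.
\]
This is the mixture rule $\bar S_b$ of \cite{fs} with particular weights, except that the empty set also receives some weight. For each window $(s,t]$, the statistic is a sum of at most $(2+\log_2K)^r$ products of $K$ factors.

To a profile $\bfm$ we attach the index $\bfl(\bfm)$, with $l_j=0$ if $m_j=0$ and $l_j=1+\lfloor\log_2m_j\rfloor$ otherwise. The following theorem, proved in the Appendix, is our main result.

\begin{theorem}\label{thm:main}
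There is a constant $C$, depending only on $r$ and $\kappa$, such that for all $K\ge1$, all $\gamma=e^b\ge e$, all profiles $\bfm$ and all $q$:
\begin{enumerate}
\item[(i)] $\bar S_b(q)\in\ccg$;
\item[(ii)] $\cJ_\bfm[\bar S_b(q)]\le D_\bfm(b)+C\big(1+\log(1/q_{\bfl(\bfm)})\big)$;
\item[(iii)] $\cJ_\bfm[T]\ge D_\bfm(b)-C\big(1+\gamma^{-1/10}\log^3K\big)$ for every $T\in\ccg$.
\end{enumerate}
In particular, $|\cJ^*_\bfm-D_\bfm(b)|\le 2C$ for every profile whenever
\begin{equation}\label{eq:range}
\log K\le\gamma^{1/30}.
\end{equation}
\end{theorem}

If the profile is known, we take $q$ to be the point mass at $\bfl(\bfm)$. The resulting rule is uniformly second-order optimal over the range \eqref{eq:range}, however $\bfm$ varies with $K$ and $\gamma$. If the profile is unknown, we take $q^*_\bfl$ proportional to $\prod_j[(l_j+1)(l_j+2)]^{-1}$. These products add up to less than one, so
\begin{equation}\label{eq:pen}
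\log(1/q^*_{\bfl(\bfm)})\le2r\log(3+\log_2m).
\end{equation}
Over the range \eqref{eq:range}, the single rule $\bar S_b(q^*)$ therefore loses at most $C\log\log(m+2)$ at every profile. It is uniformly second-order optimal with respect to the profiles in which at most a fixed number of sites are affected.

\medskip
\noindent\textit{Remark:} Theorem \ref{thm:main} contains the optimality statement of \cite[Theorem 1]{fs}. Take $K=1$, so that \eqref{eq:range} always holds. Each of the three rules of \cite{fs}, with weights $p_\cA$, has delay at most the mean time that the log-likelihood ratio of $\cA$ needs to reach $b-\log p_\cA$. By Lemma \ref{lem:growth}(iii), with offsets $0$ and $1-\log p_\cA$, this is at most $D_\bfm(b)+C(1-\log p_\cA)$. Part (iii) of the theorem then gives second-order optimality, with no integrability assumption.

\medskip
\noindent\textit{Remark:} We have not optimized the exponent in \eqref{eq:range}, but some restriction is necessary. The constant rule $T=\lceil\gamma\rceil$ has delay $\lceil\gamma\rceil$. On the other hand, for $r=m=1$ and finite Kullback--Leibler number $I$, Wald's identity gives $D_1(b)\ge(\log K)/I$.

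\medskip
\noindent\textit{Remark:} Our lower bounds are proved for an average over $\nu$ and $\cA$ of $\Exp^\cA_\nu[T-\nu\mid T>\nu]$. Hence all results of this paper also hold under Pollak's criterion \cite{pollak}.

\section{An unknown number of affected sensors}\label{sec:special}

We now take $r=1$, so that a profile is a number $m\in\{1,\dots,K\}$, and we assume that nothing is known about it. The loss of a rule is
\[
\Delta[T]:=\max_{1\le m\le K}\big(\cJ_m[T]-\cJ^*_m\big).
\]
Theorem \ref{thm:main} gives $\Delta[\bar S_b(q^*)]\le C\log\log(K+2)$. The next theorem shows that the true order is governed by
\[
\lambda:=\frac{\log K}{(\log\gamma)^2}.
\]
We assume that, under $g_1$, the log-likelihood ratio of one observation has a log-concave density. This covers a shift in a Gaussian mean and a change in the rate of an exponential distribution.

\begin{theorem}\label{thm:adapt}
Under this assumption there are $c,C>0$, depending only on $h$ and $g_1$, such that over the range \eqref{eq:range}:
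\begin{enumerate}
\item[(i)] $\Delta[\bar S_b(q^*)]\le C\log(2+\lambda)$;
\item[(ii)] $\Delta[T]\ge c\log(2+\lambda)-C$ for every $T\in\ccg$.
\end{enumerate}
Consequently, on any subset of this range, uniformly second-order optimal rules with respect to $\{1,\dots,K\}$ exist if and only if $\lambda$ is bounded. In that case $\bar S_b(q^*)$ is such a rule.
\end{theorem}

\noindent\textit{Remark:} The threshold has a simple explanation. When the affected log-likelihood ratios approach $\log K$, they are spread over a distance of order $\sqrt{\log K}$. If $\log\gamma$ is at least of this order and $m$ is large, many sensors contribute to the alarm. The statistic then grows fast, and the penalty \eqref{eq:pen} is paid in bounded time. If $\log\gamma$ is much smaller, the leading sensor can raise the alarm alone. Different values of $m$ then call for different window lengths, and these must share the false alarm budget.

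\section{The Gaussian case}\label{sec:gauss}

Let $r=1$, $h=\mathcal N(0,1)$ and $g_1=\mathcal N(\mu,1)$ with $\mu\ne0$. Set
\[
I:=\mu^2/2,\qquad a:=\log(K/m),\qquad u:=\log(m/b).
\]

\begin{proposition}\label{prop:gauss}
Fix $0<\delta<1/6$. The following hold, with $O(1)$ terms bounded in terms of $\mu$ and $\delta$ only.
\begin{enumerate}
\item[(i)] If $b\ge\delta ma$, then $\displaystyle D_m(b)=\frac{b}{mI}+\frac aI+O(1)$.
\item[(ii)] If $a\ge1$ and $\delta a\le u\le(1/3-\delta)a$, then
\[
D_m(b)=\frac{(\sqrt{a+u}-\sqrt u)^2}{I}\Big(1+\frac{\log a}{2\sqrt{u(a+u)}}\Big)+O(1).
\]
\item[(iii)] If $u\ge a/3$, then $\displaystyle D_m(b)=\frac{(a-u)^+}{2I}+O(1)$.
\end{enumerate}
\end{proposition}

Over the range \eqref{eq:range}, the same formulas hold for $\cJ^*_m$. The oracle delay is at most $b/(mI)+O(1)$. Thus in case (i) every rule loses at least $\log(K/m)/I-O(1)$ relative to the oracle, for some subset of size $m$.

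Consider Chan's scaling, $m\asymp K^{1-\beta}$ and $\log\gamma\asymp K^\zeta$ with $0<\beta,\zeta<1$. Proposition \ref{prop:gauss} gives $\cJ^*_m$, up to a bounded term, as
\[
\begin{cases}
\dfrac{(2\beta+\zeta-1)^+}{\mu^2}\log K, & \beta\le\frac34(1-\zeta),\\[2ex]
\dfrac{2(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2}{\mu^2}\Big(\log K+\dfrac{\log\log K}{2\sqrt{(1-\zeta)(1-\zeta-\beta)}}\Big), & \frac34(1-\zeta)<\beta<1-\zeta,\\[2ex]
\dfrac{2}{\mu^2}\Big(\dfrac{\log\gamma}{m}+\beta\log K\Big), & \beta>1-\zeta.
\end{cases}
\]
(For $\beta=\frac34(1-\zeta)$, note that the proof of (iii) needs only $u\ge a/3-O(1)$.) The coefficients of $\log K$ in the first two lines are those of \cite{chan}. In the third domain, \cite[Theorems 1 and 2]{chan} give the exponent of polynomial growth of the delay. Since $\lambda\to0$ in this scaling, $\bar S_b(q^*)$ attains all three expressions up to a constant without knowing $\beta$. On the line $\beta=1-\zeta$ it is still second-order optimal, and the delay is given by \eqref{eq:D}.

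\section{Conclusions}\label{sec:concl}

We determined the minimax delay up to a constant that does not depend on the size of the network, and showed that a mixture-based CUSUM rule attains it. We also found when ignorance of the number of affected sensors costs more than a constant. The sites were assumed independent and of the same kind, and Theorem \ref{thm:adapt} uses log-concavity. We have not treated growing networks of mutually different sensors, nor the GLR-CUSUM or window-limited rules in growing networks.

\appendix
\section*{Appendix}

We use Ville's inequality repeatedly: a non-negative supermartingale with initial mean $\alpha$ ever reaches $x$ with probability at most $\alpha/x$.

Fix a configuration $\cA$ with profile $\bfm$, and write $\Pro=\Pro^\cA_0$. Let $\cG_t$ be generated by the observations at the affected sites at times $1,\dots,t$. Let $f(z):=\log(1+e^z)$, a convex function with $0<f'<1$. Given real \emph{offsets} $a_j$, one for each $j$ with $m_j\ge1$, set
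\begin{gather*}
W_{s:t}:=\sum_{k\in\cA}f(Z^k_{s:t}-a_{j(k)}),\qquad W_t:=W_{0:t},\qquad \tau(y):=\inf\{t\ge0:W_t\ge y\},\\
\sigma^k_t:=f'(Z^k_t-a_{j(k)}),\qquad V_t:=\sum_{k\in\cA}\sigma^k_t,\qquad v(t):=\Exp V_t .
\end{gather*}
We write $\tau=\tau(b)$. The offsets $a^*_j:=\log(K/m_j)$ give $\Exp\tau=D_\bfm(b)$. Since $e^{-W_t}=\prod_k(1-\sigma^k_t)\ge1-V_t$,
\begin{equation}\label{eq:half}
W_t\ge1\quad\Longrightarrow\quad V_t\ge1/2 .
\end{equation}
In particular $V_\tau\ge1/2$. For any $k\in\cA$ we have $W_t\ge Z^k_t-a_{j(k)}$ and $\Exp e^{-Z^k_t/2}\le e^{-\kappa t}$, so
\begin{equation}\label{eq:tail}
\Pro(\tau(y)>t)\le\exp\{(y+a_{j(k)})/2-\kappa t\}.
\end{equation}
Until the end of the proof of Theorem \ref{thm:main}, constants depend only on $r$ and $\kappa$.

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item[(i)] Let $\varrho$ be a finite $\{\cG_t\}$-stopping time, and let $w_k\in[0,1]$, $k\in\cA$, be $\cG_\varrho$-measurable. There is $\zeta\ge0$ with $\Pro(\zeta>x\mid\cG_\varrho)\le e^{-x/2}$ such that
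\[
\sum_kw_kZ^k_{\varrho:\varrho+i}\ge2\kappa i\sum_kw_k-\zeta\qquad\text{for all }i\ge0.
\]
Moreover, for all $y$ and all $i\ge0$,
\begin{equation}\label{eq:growth}
\Pro(W_{\varrho+i}<y\mid\cG_\varrho)\le\exp\{(y-W_\varrho)/2-\kappa iV_\varrho\}.
\end{equation}
\item[(ii)] The function $v$ is non-decreasing, and $\xi:=\sup_t(v(t)-4V_t)^+$ satisfies $\Exp\xi\le10$.
\item[(iii)] Let $\tau'$ be the passage time over $b$ for other offsets $a'_j$. If $d\ge0$ and $\sum_jm_j(a'_j-a_j-d)^+\le d\,v(0)$, then $\Exp\tau'\le\Exp\tau+C(1+d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Jensen's inequality gives $\Exp e^{-wZ^k_1/2}\le e^{-\kappa w}$ for $w\in[0,1]$. Hence
\[
\exp\Big\{\kappa i\sum_kw_k-\frac12\sum_kw_kZ^k_{\varrho:\varrho+i}\Big\}
\]
is a supermartingale in $i$, and Ville's inequality gives the first claim. By convexity, $W_{\varrho+i}\ge W_\varrho+\sum_k\sigma^k_\varrho Z^k_{\varrho:\varrho+i}$. Taking $w_k=\sigma^k_\varrho$ gives \eqref{eq:growth}.

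(ii) The process $1-\sigma^k_t$ is the concave increasing function $x/(1+x)$ of the supermartingale $\exp(a_{j(k)}-Z^k_t)$. So $\sigma^k_t$ is a submartingale, and $v$ is non-decreasing. By independence, $\Pi_t:=\prod_k(1-\sigma^k_t/2)$ is a supermartingale with $\Exp\Pi_t\le e^{-v(t)/2}$. Also $\Pi_t\ge e^{-V_t}$.

Fix $x\ge0$. For each integer $l\ge0$, let $t_l$ be the first $t$ with $v(t)>4l+x$, if there is one. If $\xi>x$, then $v(t)>4V_t+x$ for some $t$. With $l=\lfloor V_t\rfloor$ we then have $t\ge t_l$ and $\Pi_t\ge e^{-l-1}$. Applying Ville's inequality from each time $t_l$,
\[
\Pro(\xi>x)\le\sum_{l\ge0}e^{l+1}e^{-2l-x/2}\le5e^{-x/2}.
\]

(iii) Use convexity and (i) at time $\tau$ with $w_k=\sigma^k_\tau$. By (ii), $v(0)\le v(\tau)\le4V_\tau+\xi$. The statistic with offsets $a'_j$ therefore satisfies
\[
W'_{\tau+i}\ge b+2\kappa iV_\tau-\zeta-dV_\tau-d\,v(0)\ge b+(2\kappa i-5d)V_\tau-\zeta-d\xi .
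\]
Since $V_\tau\ge1/2$, we get $\tau'\le\tau+1+(5d+2\zeta+2d\xi)/(2\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
The rule $\bar S_b(q)$ is the earliest alarm among copies, started at all times, of the one-sided test
\[
\bar T:=\inf\Big\{t\ge1:\sum_\bfl q_\bfl\hat\Lambda^\bfl_{0:t}\ge e^b\Big\}.
\]
For such a rule, \cite[Theorem 2]{lorden} states that $\Exp_\infty[\bar S_b(q)]\ge1/\Pro_\infty(\bar T<\infty)$ and $\cJ_\cA[\bar S_b(q)]\le\Exp^\cA_0[\bar T]$. The statistic of $\bar T$ is a $\Pro_\infty$-martingale with mean one, which proves (i).

For (ii), let $\bfl=\bfl(\bfm)$ and let $p\ge\log(1/q_\bfl)$. Then
\begin{equation}\label{eq:eps}
\frac{m_j}{16rK}\le\epsilon_j\le\frac{m_j}{8rK}.
\end{equation}
Use the offsets $a_j=-\log\epsilon_j$, and put $\bar\epsilon=\sum_j\epsilon_j$ and $U^k_t=\sum_j\epsilon_j\Lambda^{k,j}_{0:t}$.

We first bound the effect of the unaffected sites. For $k\notin\cA$, the Cauchy--Schwarz inequality, a change of measure from $h$ to $g_j$, and \eqref{eq:eps} give
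\[
\Exp\frac1{1+U^k_t}=1-\bar\epsilon+\Exp\frac{(U^k_t)^2}{1+U^k_t}
\le1-\bar\epsilon+r\sum_j\Exp\frac{(\epsilon_j\Lambda^{k,j}_{0:t})^2}{1+\epsilon_j\Lambda^{k,j}_{0:t}}
\le1-\bar\epsilon+\frac{v(t)}{8K}.
\]
Hence
\[
\eta_t:=(K-m)\bar\epsilon-\frac{v(t)}8-\sum_{k\notin\cA}\log(1+U^k_t)
\]
satisfies $\Exp e^{\eta_t}\le1$, and
\begin{equation}\label{eq:decomp}
\log\hat\Lambda^\bfl_{0:t}\ge W_t-v(t)/8-m\bar\epsilon-\eta_t .
\end{equation}
The process $\eta$ is independent of $\tau$. So $\eta^*:=\sup_{i\ge0}(\eta_{\tau+i}-\kappa i/4)^+$ satisfies $\Pro(\eta^*>x)\le\sum_ie^{-x-\kappa i/4}$, and $\Exp\eta^*\le C$.

Next we bound the two deterministic terms in \eqref{eq:decomp}. By the definition of $\xi$, we have $v(t)/8\le V_t/2+\xi$. Since $\epsilon_j$ is a non-decreasing function of $m_j$, Chebyshev's sum inequality gives
\[
m\bar\epsilon\le r\sum_jm_j\epsilon_j\le2r\,v(0)\le8rV_\tau+2r\xi .
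\]

Finally, the function $f-f'/2$ has derivative $f'(1+f')/2$. This derivative is increasing and lies between $f'/2$ and $1$. Convexity and Lemma \ref{lem:growth}(i) at time $\tau$ give
\[
W_{\tau+i}-V_{\tau+i}/2\ge b-V_\tau/2+\kappa iV_\tau-\zeta .
\]
Substitute these bounds in \eqref{eq:decomp}, and use $\kappa i/4\le\kappa iV_\tau/2$. For all $i\ge0$,
\[
\log\hat\Lambda^\bfl_{0:\tau+i}\ge b+(\kappa i/2-9r)V_\tau-Y,\qquad Y:=\zeta+(2r+1)\xi+\eta^*.
\]
The right side is at least $b+p$ once $i\ge(2/\kappa)(9r+2Y+p/V_\tau)$, and by then $\bar T$ has stopped. We have $\Exp Y\le C$. By \eqref{eq:eps} and Lemma \ref{lem:growth}(iii) with $d=\log(16r)$, we also have $\Exp\tau\le D_\bfm(b)+C$. Therefore
\begin{equation}\label{eq:upper}
\cJ_\bfm[\bar S_b(q)]\le D_\bfm(b)+C\big(1+\Exp[p/V_\tau]\big).
\end{equation}
Since $V_\tau\ge1/2$, this proves (ii).
\end{proof}

We now prepare the lower bounds. Fix $T\in\ccg$. We may assume that $\Gamma:=\Exp_\infty[T]$ is finite. Otherwise we replace $T$ by $\min\{T,N\}$ for a large $N$, which keeps it in $\ccg$ and increases no delay.

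For each $j$ with $m_j\ge1$, reserve a group of $K_j:=m_j+\lfloor(K-m)/r\rfloor$ sites, the groups being disjoint. Let $\pi$ be the prior that gives label $j$ to a uniformly chosen $m_j$-subset of group $j$, independently over $j$. Let $\bar\Pro_s$ be the joint law of $\cA\sim\pi$ and the data when the change-point is $s$. Let $\bar\Lambda_{s:t}$ be the $\pi$-mixture of the likelihood ratios on $(s,t]$. In the lower bounds we use
\[
a_j:=\log(K_j/m_j),\qquad n:=\lceil(b+\log K)/\kappa\rceil .
\]

Define a probability measure for the change-point, the configuration and the data by
\[
\Qro(\nu=s,\ \cdot\ ):=\Gamma^{-1}\,\bar\Pro_s(\ \cdot\ ,\ T>s),\qquad s\ge0 .
\]
The delay $\Theta:=T-\nu$ satisfies
\begin{equation}\label{eq:avg}
\Exp_\Qro\Theta=\Gamma^{-1}\sum_{s\ge0}\bar\Exp_s(T-s)^+\le\cJ_\bfm[T].
\end{equation}
Let $R:=\sum_{s=(T-n)^+}^{T-1}\bar\Lambda_{s:T}$. For $E\in\cF_T$, the likelihood ratio identity gives, with $0/0=0$,
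\begin{equation}\label{eq:inv}
\Exp_\Qro[R^{-1};E,\Theta\le n]=\Gamma^{-1}\sum_{s\ge0}\Exp_\infty[\bar\Lambda_{s:T}/R;\ E,\ s<T\le s+n]\le\Pro_\infty(E)/\gamma .
\end{equation}
The same identity gives, for $z>0$,
\begin{equation}\label{eq:small}
\Qro(\Theta\le n,\ \bar\Lambda_{\nu:T}\le z)\le nz/\gamma .
\end{equation}

From now on, under $\Qro$ the time indices of $Z$, $W$, $V$ and $\bar\Lambda$ are counted from $\nu$. Let $\Pro^\circ$ be the model with $\cA\sim\pi$, observations at all integer times, and change-point $0$. Let $H\ge0$ be a function of $\cA$ and of the sequence of observations after time $\nu-u$, where $u\ge0$. Under $\bar\Pro_s$ with $s\ge u$, it is independent of $\{T>s-u\}$, which contains $\{T>s\}$. Hence
\begin{equation}\label{eq:dom}
\Exp_\Qro[H;\nu\ge u]\le\Gamma^{-1}\sum_{s\ge u}\Pro_\infty(T>s-u)\,\Exp^\circ H=\Exp^\circ H .
\end{equation}
Equality holds for $u=0$, so the post-change data have their usual law under $\Qro$.

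A configuration $\mathcal B$ drawn from $\pi$ contains a given set $F\subset\cA$ with probability at most $\prod_{k\in F}m_{j(k)}/K_{j(k)}$. The likelihood ratios at unaffected sites have mean one. Therefore
\begin{equation}\label{eq:cond}
\Exp^\circ[\bar\Lambda_{s:t}\mid\cA,\text{ all data in }\cA]=\sum_{F\subset\cA}\pi(\mathcal B\cap\cA=F)\prod_{k\in F}e^{Z^k_{s:t}}\le e^{W_{s:t}}.
\end{equation}

\begin{lemma}\label{lem:key}
For every $E\in\cF_T$, $y\ge1$ and integer $i\ge2/\kappa$,
\[
\Qro(E,\ \Theta\le n,\ W_{\Theta+i}<y)\le C\big(\Pro_\infty(E)\,e^{y-b}\big)^{1/5}\big(e^{-\kappa i/20}+n^{8/5}e^{-y/10}\big).
\]
\end{lemma}

\begin{proof}
For any event $F\subset\{\Theta\le n\}$, H\"older's inequality gives
\[
\Qro(F)\le\Exp_\Qro[R^{-1};F]^{1/5}\,\Exp_\Qro[R^{1/4};F]^{4/5}.
\]
The first factor is bounded by \eqref{eq:inv}. For the second, sum over the values $t$ of $\Theta$, and use the subadditivity of $x^{1/4}$, then \eqref{eq:dom}, then Jensen's inequality with \eqref{eq:cond}. This gives $\Exp_\Qro[R^{1/4};\Theta\le n,W_{\Theta+i}<y]\le e^{y/4}\Sigma$, where
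\[
\Sigma:=\sum_{t=1}^n\sum_{s=t-n}^{t-1}\Exp^\circ\big[e^{(W_{s:t}-y)/4};\ W_{t+i}<y\big].
\]
It suffices to prove that
\begin{equation}\label{eq:Sigma}
\Sigma\le C\big(e^{-\kappa i/16}+n^2e^{-y/8}\big).
\end{equation}
By symmetry we may regard $\cA$ as fixed.

We need two estimates. First, for all $i'\ge0$,
\begin{equation}\label{eq:A}
e^{(W_t-y)/4}\,\Pro(W_{t+i'}<y\mid\cG_t)\le\exp\{-|W_t-y|/8-\kappa i'V_t/4\}.
\end{equation}
If $W_t\ge y$, this follows directly from \eqref{eq:growth}. If $W_t<y$, bound the probability by its fourth root and then apply \eqref{eq:growth}. Second, for all $x\ge0$,
\begin{equation}\label{eq:B}
\sum_{t=1}^n\Exp\exp\{-|W_t-y|/8-xV_t\}\le C\big(e^{-x/2}+ne^{-y/8}\big).
\end{equation}
Indeed, the times with $W_t<1$ contribute at most $Cne^{-y/8}$. At all other times $V_t\ge1/2$. For an integer $l\ge1$, \eqref{eq:half} and \eqref{eq:growth} at $\varrho=\tau(l)$ show that the expected number of $t$ with $l\le W_t<l+1$ is at most $\sum_{i'\ge0}e^{1/2-\kappa i'/2}\le C$. Summing over $l$ gives \eqref{eq:B}.

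Consider the terms of $\Sigma$ with $s\ge0$. By permuting the post-change observations, $(W_{s:t},W_{t+i})$ has the law of $(W_{t-s},W_{t+i})$. For fixed $s$, apply \eqref{eq:A} at time $t-s$ with $i'=s+i$, and then \eqref{eq:B}. These terms add up to at most
\[
C\sum_{s=0}^{n-1}\big(e^{-\kappa(s+i)/8}+ne^{-y/8}\big),
\]
which is within the bound \eqref{eq:Sigma}.

Now let $s=-u<0$. Given the post-change data, the conditional mean of $e^{(W_{-u:t}-W_t)/4}$ is the product over $k\in\cA$ of the conditional means of
\[
\big(1-\sigma^k_t+\sigma^k_t\,e^{Z^k_{-u:0}}\big)^{1/4}.
\]
Each factor is at most $1$, by Jensen's inequality. It is also at most $(1-\sigma^k_t)^{1/4}+e^{-\kappa u/2}$, because $\Exp^\circ e^{Z^k_{-u:0}/2}\le e^{-\kappa u}$. Keep only the factors with $\sigma^k_t\ge1/2$. There are at most $2V_t$ of them. The other sites contribute at most $2V_t$ to $W_t$, since $-\log(1-x)\le2x$ on $[0,1/2]$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. So the conditional mean is at most
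\[
e^{-W_t/4+V_t/2}+2V_te^{-\kappa u/2}.
\]
Sum over $u\le n$ and apply \eqref{eq:A}. The terms with $s<0$ add up to at most
\[
\sum_{t=1}^n\Exp\Big[\big(ne^{-W_t/4+V_t/2}+CV_t\big)\exp\{-|W_t-y|/8-\kappa iV_t/4\}\Big].
\]
Since $\kappa i\ge2$ and $W_t/4+|W_t-y|/8\ge y/8$, the first part is at most $n^2e^{-y/8}$. For the second part, use $V_te^{-\kappa iV_t/8}\le C$ and \eqref{eq:B} with $x=\kappa i/8$. This proves \eqref{eq:Sigma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Since $a_j\le\log K$, \eqref{eq:tail} gives $\Exp(\tau-n)^+\le C$. Apply Lemma \ref{lem:key} with $y=b$ and $E$ the whole space, and bound the terms with $i<2/\kappa$ by one. Then
\begin{equation}\label{eq:early}
\Exp_\Qro(\tau-\Theta)^+\le C+\sum_{i=0}^{n-1}\Qro(\Theta\le n,\ W_{\Theta+i}<b)\le C\big(1+n^{3}\gamma^{-1/10}\big).
\end{equation}
The right side is at most $C(1+\gamma^{-1/10}\log^3K)$. In view of \eqref{eq:avg}, it remains to show that $D_\bfm(b)\le\Exp\tau+C$.

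We check the condition of Lemma \ref{lem:growth}(iii) with $a'_j=a^*_j$ and $d=8r^2$. Here $a^*_j-a_j=\log(K/K_j)$. If $m\le K/2$, then $K_j\ge K/(2r)$ and the left side of the condition is zero. If $m>K/2$, then
\[
\sum_jm_j\log\frac K{K_j}\le rK,\qquad v(0)=\sum_j\frac{m_j^2}{m_j+K_j}\ge\frac{m^2}{2rK}\ge\frac K{8r},
\]
and the condition holds again.
\end{proof}

In the next proof $Z_t$ denotes a generic post-change log-likelihood ratio, $I:=\Exp Z_1\ge2\kappa$, and constants depend on $h$ and $g_1$. We use three standard facts.
\begin{itemize}
\item Log-concave densities are closed under convolution and have log-concave tail functions \cite{prekopa}. They also have a finite exponential moment.
\item (Bernstein's inequality.) A centered sum of $t$ independent variables, with a common bound on an exponential moment, exceeds $x$ in absolute value with probability at most $2\exp(-c\min\{x^2/t,x\})$.
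\item (Cram\'er's theorem \cite[Chapter VIII]{petrov}.) If these variables are i.i.d.\ and non-degenerate, the standardized sum exceeds $x$ with probability $(1+o(1))\bar\Phi(x)$, uniformly in $0\le x\le o(t^{1/6})$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Write $L:=\log K$.

(i) Take $p=2\log(3+\log_2m)$ and the offset $a=-\log\epsilon_1\le L+\log16$ used in \eqref{eq:upper}. By \eqref{eq:upper} and Theorem \ref{thm:main}(iii), it suffices to show that $\Exp[p/V_\tau]\le C\log(2+\lambda)$. If $m$ is below a constant, or if $\log m\le\lambda^2$, this follows from $V_\tau\ge1/2$. So assume that $2p\le\sqrt m$ and $\log m>\lambda^2$.

On $\{v(\tau)\ge p\}$ we have $p\le4V_\tau+\xi$. Hence
\begin{equation}\label{eq:pV}
\Exp[p/V_\tau]\le4+2\Exp\xi+2p\,\Pro(v(\tau)<p).
\end{equation}
The function $v$ increases to $m>p$. Let $t$ be the last time with $v(t)<p$; if there is none, we are done. Since $W$ is a non-negative submartingale, Doob's inequality gives
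\[
\Pro(v(\tau)<p)=\Pro(\tau\le t)\le\Exp W_t/b .
\]

Let $\chi$ be an independent standard logistic variable, and put $\psi(x):=\Pro(Z_t+\chi>x)=\Exp f'(Z_t-x)$. This function is log-concave, and
\[
v(t)=m\psi(a),\qquad \Exp W_t=m\int_a^\infty\psi(x)\,dx .
\]
Define $x_0<x_1<a$ by $\psi(x_0)=1/2$ and $\psi(x_1)=p/m$. To the right of $x_1$, the graph of $\log\psi$ lies below the line through its points at $x_0$ and $x_1$. Thus
\[
\Exp W_t\le\frac{p\,(x_1-x_0)}{\log(m/(2p))}\le\frac{2p\,(x_1-x_0)}{\log m}.
\]
Chebyshev's inequality gives $x_0\ge It-C\sqrt{t+1}$. Since $x_0<a$, it follows that $t\le CL$. Bernstein's inequality and $\log m\le L$ give $x_1\le It+C\sqrt{L\log m}$. Hence $\Exp W_t/b\le Cp\sqrt{\lambda/\log m}$. The last term in \eqref{eq:pV} is then at most $Cp^2(\log m)^{-1/4}$, which is bounded.

\medskip
(ii) Since $\Delta[T]\ge0$, we may assume that $\lambda$ is large. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform in everything else. We have $L\ge\lambda$ and $30\log L\le b\le\sqrt L$, so $n\le CL$. As before, we assume that $\Exp_\infty[T]<\infty$.

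\emph{Step 1: a family of subset sizes.} Let $t_0=\lfloor L/I\rfloor\le n$, and let $B\asymp\sqrt L$ be the standard deviation of $Z_{t_0}$. Set
\[
M=\lfloor\lambda^{1/40}\rfloor,\qquad\omega=\frac B{8M},\qquad d=\Big\lfloor\frac{\log M}{4(1+4I)}\Big\rfloor .
\]
For integers $M<i\le2M$, define a subset size, an offset and a window length by
\[
m_i=\lceil1/\bar\Phi(i)\rceil,\qquad a_i=L-\log m_i,\qquad w_i=\Big\lfloor\frac1I\Big(L-B\Big(i-\frac1{2i}\Big)\Big)\Big\rfloor ,
\]
and define $w_{2M+1}$ by the same formula. (As $r=1$, subscripts here do not denote labels.) We have $\log m_i\le3M^2\le3L^{1/20}$. Each of $\log m_i$, $b$, $d$ and $L^{1/3}$ is $o(\omega)$. Also $B/(2i)\ge2\omega$ and $t_0-w_i=o(L^{3/5})$.

Put $G=(Z_{t_0}-It_0)/B$. By Cram\'er's theorem,
\begin{equation}\label{eq:cramer}
m_i\,\Pro(i\le G\le i+\tfrac12)=1+o(1),\qquad m_i\,\Pro(G>i-1/i)=e+o(1).
\end{equation}
Call the walk $Z$ \emph{regular} if
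\begin{align*}
|Z_t-It-BG|&\le L^{1/3}&&\text{for }t_0-L^{3/5}\le t\le t_0,\\
Z_t&\le L-\omega&&\text{for }t\le t_0-L^{3/5},\\
Z_t&\ge B/8&&\text{for }t\ge B/(4I).
\end{align*}
By Bernstein's inequality and a union bound over $t$, regularity fails with probability at most $C\exp(-cL^{1/15})=o(1/m_{2M})$. For a regular walk, substituting the definition of $w_i$ shows that:
\begin{enumerate}
\item[(a)] if $G\le i-1/i$, then $Z_t\le L-\omega$ for all $t\le w_i$;
\item[(b)] if $G\le i+1/2$, then $Z_t\le L-\omega$ for all $t\le w_{i+1}+B/(4I)$;
\item[(c)] if $G\ge i$, then $Z_{w_i-2d}\ge L+\omega$.
\end{enumerate}
Since $a_i>L-\omega$, (a) and \eqref{eq:cramer} imply
\begin{equation}\label{eq:cross}
\Pro(Z_w\ge a_i)\le C/m_i\qquad\text{for all }w\le w_i .
\end{equation}

\emph{Step 2: one size has a small share of the false alarms.} In the original time scale, let $F_i\in\cF_T$ be the event that $\log\Lambda^{k,1}_{T-w:T}\ge a_i+b/2$ for some sensor $k$ and some $1\le w\le\min\{w_i,T\}$. The $M$ events $E_i:=F_i\setminus\bigcup_{i'>i}F_{i'}$ are disjoint. Fix $i$ with $\Pro_\infty(E_i)\le1/M$. We work with $m=m_i$ and the corresponding measure $\Qro$, for which the offset is $a_i$ and $\Exp_\Qro\tau=D_m(b)$.

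\emph{Step 3: with positive probability one sensor leads.} Let $\varrho$ be the first time that an affected walk reaches $a_i+b$, so that $\tau\le\varrho$. Let $k^*$ be the smallest index of a walk that does so at time $\varrho$. Given the past and $k^*$, the step that crosses this level has the law of $Z_1$ conditioned on exceeding some positive number. By log-concavity of the tail, the overshoot exceeds $d$ with probability at most $\Pro(Z_1>d)/\Pro(Z_1>0)=o(1)$. By Kolmogorov's inequality, this walk rises by more than $4Id$ during the next $2d$ steps with probability $o(1)$. So, with probability $1-o(1)$,
\begin{equation}\label{eq:lead}
Z^{k^*}_t\le a_i+b+\tfrac14\log M\qquad\text{for all }t\le\varrho+2d .
\end{equation}

Let $\Omega_0$ be the event that \eqref{eq:lead} holds, all affected walks are regular, one of them has $i\le G\le i+1/2$, and all the others have $G\le i-1/i$. By \eqref{eq:cramer}, $\Qro(\Omega_0)=e^{-e}+o(1)$. On $\Omega_0$, (a) and (c) show that the walk with $G\ge i$ is $k^*$, and that $\varrho+2d\le w_i$. Up to time $w_i$, the other walks contribute at most $m^2e^{-\omega}\le1$ to $W_t$. Hence on $\Omega_0$,
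\begin{equation}\label{eq:one}
W_t\le(Z^{k^*}_t-a_i)^++2\qquad\text{for all }t\le w_i .
\end{equation}

\emph{Step 4: on $\Omega_0$ the rule is late.} Let $\Omega_1:=\Omega_0\cap\{\Theta\le\varrho+d\}$. We show that $\Qro(\Omega_1)=o(1)$.

On $\Omega_1$ we have $\Theta\le w_i\le n$. By \eqref{eq:lead} and \eqref{eq:one}, we also have $W_{\Theta+d}<y:=b+\frac12\log M$. Lemma \ref{lem:key}, with time shift $d$, gives $\Qro(\Omega_1\cap E_i)\le CM^{-1/10}=o(1)$.

It remains to show that $E_i$ occurs on $\Omega_1$, outside an event of probability $o(1)$. Use \eqref{eq:small} with $z=\gamma^{3/4}$, and Markov's inequality with \eqref{eq:cond} at each $t\le n$. This gives
\[
\Qro(\Theta\le n,\ W_\Theta<b/2+3)\le n\gamma^{-1/4}+ne^3\gamma^{-1/4}=o(1).
\]
On the rest of $\Omega_1$, \eqref{eq:one} gives $Z^{k^*}_\Theta\ge a_i+b/2$. So $F_i$ occurs, with $w=\Theta$. By (b), we also have $\Theta>w_{i+1}+B/(4I)$.

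Now let $i'>i$ and $w\le w_{i'}$. Then $\Theta-w\ge B/(4I)$. For an affected sensor $k$, regularity, (a) and \eqref{eq:lead} give
\[
Z^k_\Theta-Z^k_{\Theta-w}\le L+b+\tfrac14\log M-B/8<a_{i'} .
\]
So only an unaffected sensor can cause $F_{i'}$. For one such sensor and one fixed window, a change of measure and \eqref{eq:cross} bound the probability of this by
\[
e^{-a_{i'}-b/2}\,C/m_{i'}=Ce^{-b/2}/K .
\]
There are at most $K$ sensors, $M$ values of $i'$ and $n^2$ windows within $(0,n]$. The union bound is $CMn^2e^{-b/2}=o(1)$. This proves that $\Qro(\Omega_1)=o(1)$.

Since $\tau\le\varrho$, it follows that $\Qro(\Theta>\tau+d)\ge e^{-e}-o(1)\ge1/20$. By \eqref{eq:avg} and \eqref{eq:early},
\[
\cJ_m[T]\ge\Exp_\Qro\tau+\Exp_\Qro(\Theta-\tau)^+-\Exp_\Qro(\tau-\Theta)^+\ge D_m(b)+d/20-C .
\]
Since $\cJ^*_m\le D_m(b)+C$ and $d\ge c\log\lambda$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
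Here $Z_t\sim\mathcal N(It,2It)$, the offset is $a$, and constants depend on $\mu$ and $\delta$. The mean overshoot of a random walk with steps $X$ of positive mean, over a positive level, is at most $\Exp X^2/\Exp X$ \cite{lorden70}. Since $W_t\ge\sum_k(Z^k_t-a)$, Wald's identity gives, in all cases,
\begin{equation}\label{eq:wald}
D_m(b)\le(b/m+a)/I+C .
\end{equation}

(i) We need the matching lower bound. Let $t_1=\lceil(1+\delta/2)a/I\rceil$, $\tau_1=\max\{\tau,t_1\}$ and $\theta=\delta/4$. We have $f(z)=z+f(-z)$. Moreover, $W$ is a submartingale and $f(a-Z_t)$ is a non-negative supermartingale. Hence
\[
b\le\Exp W_{\tau_1}\le m\big(I\,\Exp\tau_1-a+\Exp f(a-Z_{t_1})\big).
\]
The last expectation is bounded, because $\Exp e^{\theta(a-Z_{t_1})}\le1$. Next, the submartingale $e^{\theta W_t/m}$ is at most $m^{-1}\sum_k(1+e^{\theta(Z^k_t-a)})$. Doob's inequality and $b/m\ge\delta a$ give
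\[
\Pro(\tau\le t_1)\le e^{-\theta\delta a}\big(1+e^{\theta(1+\theta)It_1-\theta a}\big)\le Ce^{-\theta\delta a/8}.
\]
So $\Exp(\tau_1-\tau)\le t_1\Pro(\tau\le t_1)\le C$, which proves (i).

(ii), (iii) If $a$ is bounded, both claims follow from \eqref{eq:wald}. So let $a$ be large; then $b\le m$. Let $x_1/I$ be the main term in the claim. There is $\delta'>0$, depending only on $\delta$, with $x_1\le(1-2\delta')a$.

For real $x\ge0$, put $\phi(x):=\Exp f'(Z-a)$ with $Z\sim\mathcal N(x,2x)$, so that $v(t)=m\phi(It)$. If $0<x\le(1-\delta')a$, the log-density of $Z$ has slope at most $-\delta'/2$ to the right of $a$. So $\Pro(Z>a+z)\le e^{-\delta'z/2}\Pro(Z>a)$ for $z\ge0$. It follows that, for $0\le x\le(1-\delta')a$,
\[
\Exp f(Z-a)\le C\phi(x),\qquad\Exp[f'(Z-a);Z\le a+1]\ge c\,\phi(x).
\]
Since $\phi'(x)=\Exp(f''+f''')(Z-a)$ and $f''+f'''=2f'(1-f')^2$, we also get $\phi'\ge c\phi$ on this interval.

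Suppose that $m\phi(x_1)\asymp b$. For $It\le x_1$, Doob's inequality gives
\[
\Pro(\tau\le t)\le Cm\phi(It)/b\le Ce^{-c(x_1-It)},
\]
so $D_m(b)\ge x_1/I-C$. For $x_1\le It\le x_1+\delta'a$, we use $\Exp e^{-W_t}\le e^{-v(t)}$ and $b\ge1$ to get
\[
\Pro(\tau>t)\le\min\{1,e^{b-v(t)}\}\le\exp\big(1-ce^{c(It-x_1)}\big).
\]
For larger $t$, this probability is at most $\exp(1-ce^{ca})$ by monotonicity. It is also at most $e^{(1+a)/2-\kappa t}$, by $W_t\ge\sum_k(Z^k_t-a)$ and $b\le m$. Summing over $t$ gives $D_m(b)\le x_1/I+C$. If $x_1=0$, only the inequality $m\phi(x_1)\ge cb$ is needed.

It remains to check that $\phi(x_1)\asymp b/m=e^{-u}$. For $x>0$,
\[
\phi(x)\asymp\Exp\min\{1,e^{Z-a}\}=e^{2x-a}\,\bar\Phi\Big(\frac{3x-a}{\sqrt{2x}}\Big)+\bar\Phi\Big(\frac{a-x}{\sqrt{2x}}\Big)\le e^{2x-a}.
\]
In case (iii) with $u\ge a$, we have $x_1=0$ and $\phi(0)\ge e^{-u}/2$. In case (iii) with $u<a$, we have $x_1=(a-u)/2\le a/3$, so $\phi(x_1)\asymp e^{2x_1-a}=e^{-u}$. The same conclusion holds if $x_1\le a/3+O(1)$.

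In case (ii), $x_1/a$ stays in a compact subset of $(1/3,1)$. Mills' ratio gives
\[
\phi(x_1)\asymp a^{-1/2}e^{-H(x_1)},\qquad H(x):=\frac{(a-x)^2}{4x}.
\]
At $x_0=(\sqrt{a+u}-\sqrt u)^2$ we have $H(x_0)=u$ and $H'(x_0)=-\sqrt{u(a+u)}/x_0$. Also $H''=O(1/a)$ on $[x_0,x_1]$. Hence $H(x_1)=u-\frac12\log a+O(1)$, and $\phi(x_1)\asymp e^{-u}$.
\end{proof}

\end{document}
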